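# Transition Words for Cyclic Linear Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palazón, Marzal and Vilar showed that the Viterbi score of a cyclic sequence under a linear hidden Markov model can be found by shifting the model instead of the sequence, provided that each shifted model is also tried with one extra state. This note gives a short, complete proof. Once paths are written as words of transitions, the two sides of their identity maximise the same function over the same set. The same description gives an identity for Forward values. For discrete models, and finitely many training sequences each at least as long as the model, it also gives an elementary proof that their training method converges.

**Keywords:** Cyclic Sequences, Hidden Markov Models, Viterbi Score, Regular Expressions.

## 1 Introduction

The contour of a shape can be coded as a sequence, but nothing in the contour tells us which symbol comes first. A classifier based on Hidden Markov Models (HMMs) can avoid this choice by taking the best score over all starting points. Since a model usually has far fewer states than a contour has symbols, it is preferable to vary the starting state.

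The main theorem of Palazón, Marzal and Vilar [1, Theorem 1] makes this exchange possible for linear models, at the price of appending a copy of the starting state. It allows them to apply the divide and conquer method of Maes [2], already adapted to Dynamic Time Warping in [3], to the shifts of the model. Their proof is a sketch. It follows an optimal alignment, singles out the case of a segment that straddles the two ends of the sequence, and counts self-transitions to check that the copy restores a missing factor. The reverse inequality, that the enlarged models never score too high, is left implicit. This is the only earlier proof that I have read; I did not have the full text of the authors' later work [4,5].

Can both inequalities be obtained at once, with no counting? They can, if each symbol is paired with the transition that *follows* it and the two transitions of the copy receive *the same name*. A cyclic shift then only reorders the factors of a product, and what remains is a three-sentence lemma on words. No result of [1] is assumed.

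The ingredients are familiar. The extra state, and the idea of cutting an alignment inside a segment, come from [1]. Attaching emissions to transitions is standard [6]. The lemma is an elementary instance of the cyclic shift of a regular language, an operation studied by Maslov and in [7]. Matchings of closed contours are also treated as closed paths in [8]. The contribution here is the encoding that reduces the theorem to the lemma.

Sections 2 and 3 fix the definitions. The main theorem is proved in Section 4. Section 5 deals with training, and Section 6 concludes.

## 2 Linear Hidden Markov Models

A *Linear HMM* (LHMM) $\lambda$ is a list of $n\ge1$ emitting states. State $i$ emits a symbol $v$ with weight $b_i(v)$. It then either loops, with weight $p_i=a_{ii}$, or exits to the next state, with weight $q_i=a_{i,i+1}$. A *path* enters the first state with weight 1 and ends when it exits the last one, into a non-emitting final state.

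Let $x=x_1\dots x_m$, with $m\ge1$. The weight of a path emitting $x$ is the product of its emission and transition weights. The *Viterbi score* $P(x|\lambda)$ is the largest such weight, and the *Forward value* $F(x|\lambda)$ is their sum. Both are 0 if no path has $m$ emissions.

Until Section 5, weights are arbitrary non-negative numbers. In particular, zero probabilities and continuous emission densities are allowed.

## 3 Linear HMMs for Cyclic Sequences

State indices are read modulo $n$ from now on.

**Definition 1 ([1,2]).** Put $\sigma(x_1\dots x_m)=x_2\dots x_mx_1$. Let $\sigma^r(\lambda)$ be the LHMM with states $r+1,\dots,r+n$, in this order, each keeping its weights. Write $[x]$ and $[\lambda]$ for the sets of all shifts of $x$ and of $\lambda$. Their Viterbi score is
$$P([x]|[\lambda])=\max_{0\le r<n}\ \max_{0\le s<m}P(\sigma^s(x)|\sigma^r(\lambda)).$$

The maximum over $s$ cannot just be dropped, as an example in [1] shows. Let $n=2$, let state $i$ emit $v_i$ with probability 1, and let all loops and exits have weight $1/2$. Then $x=v_1v_2v_1$ scores 0 under both shifts of $\lambda$, whereas its shift $v_1v_1v_2$ scores $1/8$ under $\lambda$. This motivates the extra state.

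**Definition 2 ([1]).** The model $\iota^r(\lambda)$ is $\sigma^r(\lambda)$ followed by one more emitting state, a copy of state $r+1$ whose loop and exit both have weight $p_{r+1}$.

This is the indexing used in the proof in [1]. Figure 6 of that paper numbers the same $n$ models from 1 to $n$, which does not affect a maximum over all of them.

## 4 Cyclic Linear HMMs and Transition Words

Take a letter $\ell_i$ for the loop of state $i$ and a letter $e_i$ for its exit. As usual, $\ell^*$ stands for zero or more copies of $\ell$, and $\ell^+$ for one or more. Define the sets of words
$$L_r=(\ell_{r+1}^*e_{r+1})(\ell_{r+2}^*e_{r+2})\cdots(\ell_{r+n}^*e_{r+n}),\qquad 0\le r<n,$$
and call each bracketed factor a *block*. Let $C$ be the set of all cyclic shifts of words in $\bigcup_r L_r$.

**Lemma 1.** $C=\bigcup_{0\le r<n}L_r\,\ell_{r+1}^*$.

*Proof:* A cyclic shift moves a prefix to the end, and this prefix consists of zero or more whole blocks followed by zero or more loops of the next block. Moving the whole blocks gives a word of some $L_r$, and then moving the loops gives a word of $L_r\ell_{r+1}^*$. Conversely, if $u\in L_r$, then $u\,\ell_{r+1}^k$ is a shift of $\ell_{r+1}^k u\in L_r$. □

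**Theorem 1 ([1, Theorem 1]).** *For every LHMM $\lambda$ and every non-empty sequence $x$,*
$$P([x]|[\lambda])=\max_{0\le r<n}\max\bigl(P(x|\sigma^r(\lambda)),\,P(x|\iota^r(\lambda))\bigr).$$

*Proof:* Spell a path by writing the transition taken after each emission, using $\ell_{r+1}$ for both transitions of the copy in $\iota^r(\lambda)$. The paths of $\sigma^r(\lambda)$ spell exactly the words of $L_r$, and those of $\iota^r(\lambda)$ spell exactly the words of $L_r\ell_{r+1}^+$. In all these models, a path that spells $u=u_1\dots u_m$ and emits $x$ has weight
$$W(x,u)=\prod_{t=1}^m w(x_t,u_t),\qquad\text{where}\quad w(v,\ell_i)=b_i(v)\,p_i,\quad w(v,e_i)=b_i(v)\,q_i .$$

The right-hand side of the theorem is therefore the maximum of $W(x,\cdot)$ over the words of length $m$ in $\bigcup_r L_r\ell_{r+1}^*$. Reordering factors gives $W(\sigma^s(x),u)=W(x,\sigma^{m-s}(u))$, so the left-hand side is the maximum of $W(x,\cdot)$ over the words of length $m$ in $C$. The two sets are equal by Lemma 1. □

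The proof includes the case $n=1$, and also the case $m<n$, where both sets are empty and both sides are 0. In the example of Section 3, the only word of $C$ with positive weight on $x$ is $e_1e_2\ell_1$. It is spelled by a path of $\iota^0(\lambda)$, and its shift $\ell_1e_1e_2$ is spelled by the path of $\lambda$ that emits $v_1v_1v_2$.

Since the proof never uses optimality, it applies to sums as well. The first identity below is Lemma 1 of [1], obtained here as a by-product.

**Corollary 1.** *For $\lambda$ and $x$ as in Theorem 1, $P([x]|[\lambda])=\max_{0\le s<m}P(\sigma^s(x)|\lambda)$, and*
$$\sum_{0\le s<m}F(\sigma^s(x)|\lambda)=\sum_{0\le r<n}\bigl(F(x|\sigma^r(\lambda))+F(x|\iota^r(\lambda))\bigr).$$

*Proof:* Let $u\in C$ have length $m$. Exactly one $s\in\{0,\dots,m-1\}$ satisfies $\sigma^s(u)\in L_0$, namely the one that puts the single letter $e_n$ last. Hence the paths of $\lambda$ on the $m$ shifts of $x$ correspond bijectively to these words $u$, and have weights $W(x,u)$. This gives the first identity, and shows that the left-hand sum is $\sum_u W(x,u)$.

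On the right, each $u$ also occurs exactly once. Its first letter determines $r$, its last letter decides between $\sigma^r(\lambda)$ and $\iota^r(\lambda)$, and within either model the word determines the sequence of states. □

## 5 Segmental K-means on Transition Words

The other theorem of [1] concerns training discrete models, in which the alphabet is finite and each $(p_i,q_i)$ and each $b_i$ is a probability distribution. Its proof sketch follows [9], using Zangwill's convergence theorem [10] and a differentiability assumption. Both can be replaced by the usual finiteness argument for K-means. That argument is not new, and finite convergence of ordinary Viterbi training is noted, for instance, in [11].

Fix $N\ge1$ training sequences $x^1,\dots,x^N$, each of length at least $n$, so that alignments exist. A *cyclic alignment* of the training set is a tuple $U=(u^1,\dots,u^N)$ of words of $C$ with $|u^k|=|x^k|$. Showing the dependence of $W$ on the model, put
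$$Q(U,\lambda)=\prod_k W_\lambda(x^k,u^k),\qquad G(\lambda)=\max_U Q(U,\lambda)=\prod_k P([x^k]|[\lambda]).$$

Let $\hat\lambda(U)$ be the model of relative frequencies. Thus, among the positions labelled $\ell_i$ or $e_i$, the fraction labelled $\ell_i$ is $p_i$, the fraction labelled $e_i$ is $q_i$, and the fraction carrying the symbol $v$ is $b_i(v)$. The return from the last state to the first counts as the exit $e_n$.

Starting from any $U_0$, the method of [1] repeats two steps for $j=0,1,\dots$:

1. Set $\lambda_j=\hat\lambda(U_j)$.
2. Choose $U_{j+1}$ maximising $Q(\cdot,\lambda_j)$.

Call $\lambda$ a *fixed point* if $\lambda=\hat\lambda(U)$ for some $U$ maximising $Q(\cdot,\lambda)$. Convergence in Zangwill's sense means that every accumulation point of $(\lambda_j)$ is a fixed point, with $G(\lambda_j)$ converging monotonically to its value there. The following statement implies this.

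**Theorem 2 (cf. [1, Theorem 2]).** *For discrete LHMMs and a training set as above, $G(\lambda_j)$ is non-decreasing, and $(\lambda_j)$ is eventually constant at a fixed point, however ties are broken.*

*Proof:* By Gibbs' inequality, if counts $c_a\ge0$ have sum $c>0$, then $\theta_a=c_a/c$ is the only probability vector maximising $\prod_a\theta_a^{c_a}$ (with $0^0=1$). The function $Q(U,\cdot)$ is a product of such expressions, one for each $(p_i,q_i)$ and each $b_i$. Their total counts are positive, since every word of $C$ contains $e_i$. So $\hat\lambda(U)$ is its only maximiser, and
$$G(\lambda_j)=Q(U_{j+1},\lambda_j)\le Q(U_{j+1},\lambda_{j+1})\le G(\lambda_{j+1}),$$
where the first inequality is strict unless $\lambda_{j+1}=\lambda_j$. There are finitely many alignments $U$, hence finitely many models $\hat\lambda(U)$, so the model changes only finitely often. Its final value is a fixed point by steps 1 and 2. □

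If step 2 is a deterministic function of $\lambda_j$, the alignments are eventually constant too, and the stopping test $U_{j+1}=U_j$ of [1] is met.

## 6 Conclusions

For linear HMMs, the exchange of sequence shifts for model shifts comes down to one fact: a cyclic shift of a word of blocks is a word of blocks followed by some loops of its first state. The extra state of [1] reads those trailing loops. This proves both inequalities of the theorem together, with no transitions to count, and it explains why the exit of the copy is given the weight of a loop.

## References

1. Palazón, V., Marzal, A., Vilar, J.M.: Cyclic linear hidden Markov models for shape classification. In: PSIVT 2007. LNCS, vol. 4872, pp. 152–165. Springer (2007)
2. Maes, M.: On a cyclic string-to-string correction problem. Information Processing Letters 35, 73–78 (1990)
3. Marzal, A., Palazón, V.: Dynamic time warping of cyclic strings for shape matching. In: Pattern Recognition and Image Analysis. Springer (2005)
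4. Palazón-González, V., Marzal, A., Vilar, J.M.: EM training of hidden Markov models for shape recognition using cyclic strings. In: ICONIP 2013. LNCS, vol. 8228, pp. 317–324. Springer (2013)
5. Palazón-González, V., Marzal, A., Vilar, J.M.: On hidden Markov models and cyclic strings for shape recognition. Pattern Recognition 47 (2014)
6. Bahl, L.R., Jelinek, F., Mercer, R.L.: A maximum likelihood approach to continuous speech recognition. IEEE Trans. Pattern Analysis and Machine Intelligence 5(2), 179–190 (1983)
7. Jirásková, G., Okhotin, A.: State complexity of cyclic shift. RAIRO Theoretical Informatics and Applications 42(2), 335–360 (2008)
8. Schmidt, F.R., Farin, D., Cremers, D.: Fast matching of planar shapes in sub-cubic runtime. In: ICCV (2007)
9. Juang, B.H., Rabiner, L.R.: The segmental K-means algorithm for estimating parameters of hidden Markov models. IEEE Trans. Acoustics, Speech, and Signal Processing 38(9), 1639–1641 (1990)
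10. Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall (1969)
11. Lember, J., Koloydenko, A.: Adjusted Viterbi training for hidden Markov models. arXiv:0709.2317 (2007)
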